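\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uad}{\mathcal{U}_{\mathrm{ad}}}
\newcommand{\uadh}{\mathcal{U}_{\mathrm{ad},h}}
\newcommand{\vh}{\mathcal{V}_h}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\deta}{\,\mathrm{d}\eta}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\newcommand{\sfA}{\mathsf{A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dvg}{div}

\title{Finite Element Error Estimates for Bang-Bang Bilinear Boundary and Distributed Control under Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

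\begin{document}
\maketitle

\begin{abstract}
We study the discretization of bilinear elliptic control problems without control cost in dimensions two and three. The only assumption on the optimal control is local quadratic growth of the objective in $L^1$. Our main result concerns the control of a Robin coefficient, for a smooth domain, a smooth symmetric operator, bounded volume data and Lipschitz boundary data. We use linear elements on exactly fitted quasi-uniform meshes of size $h$, piecewise constant controls on cells of size $H$, and a Tikhonov parameter $\alpha_h\ge0$. The minimizers of the discrete objective in a fixed ball around the optimal control then have an $L^1$ error of order $H+h^{2-\varepsilon}+\alpha_h$ for every $\varepsilon>0$. Variational discretization is the case $H=0$. For distributed controls, we prove the known order $h+\alpha_h$ for such minimizers without the measure condition and the second-order condition required so far.
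\end{abstract}

\noindent\textbf{Key words.} bang-bang control, bilinear control, Robin coefficient, quadratic growth, finite elements

\smallskip
\noindent\textbf{AMS subject classifications.} 49K30, 49M25, 65N15, 35J61

\section{Introduction}

This paper is about the numerical approximation of the problem
\begin{equation}\label{eq:problem}
\text{minimize}\quad J(u)=\frac12\|y_u-y_d\|_{L^2(\Omega)}^2\quad\text{subject to}\quad\alpha\le u\le\beta .
\end{equation}
The state $y_u$ solves either the equation with distributed control
\begin{equation}\label{eq:dist}
Ay+b(\cdot,y)+\chi_\omega uy=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,
\end{equation}
or the equation with boundary control
\begin{equation}\label{eq:robin}
Ay+b(\cdot,y)=f\ \text{ in }\Omega,\qquad \partial_Ay+uy=g\ \text{ on }\Gamma.
\end{equation}
The bounded domain $\Omega\subset\R^n$, $n\in\{2,3\}$, has boundary $\Gamma$. The operator $A$ is elliptic with conormal derivative $\partial_A$, and $b$ is monotone. A local solution $\bar u$ with state $\bar y$ and adjoint state $\bar\varphi$ equals $\alpha$ or $\beta$ wherever the switching function $\bar\psi=-\bar y\bar\varphi$ does not vanish.

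For \eqref{eq:dist}, Casas, D.~Wachsmuth and G.~Wachsmuth \cite[Theorem~4.4]{CWW} proved that piecewise constant controls converge in $L^1$ with order $h+\alpha_h$. Here $h$ is the mesh size and $\alpha_h$ is a Tikhonov parameter. They assume the measure condition
\begin{equation}\label{eq:measure}
\operatorname{meas}\{|\bar\psi|\le t\}\le Kt\qquad\forall t>0
\end{equation}
on the control region and, for some $\tau>0$ and $\kappa'<(4(\beta-\alpha)K)^{-1}$, the second-order condition
\begin{equation}\label{eq:ssc}
J''(\bar u)v^2\ge-\kappa'\|v\|_{L^1}^2\qquad\forall v\in C_{\bar u}^\tau .
\end{equation}
The cone $C_{\bar u}^\tau$ consists of all $v\in L^2$ that vanish where $|\bar\psi|>\tau$, are nonnegative where $\bar u=\alpha$, and are nonpositive where $\bar u=\beta$. For boundary control, they give a sufficient optimality condition if $n=2$, but no error estimate.

We improve their theorem in three respects.

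First, we replace \eqref{eq:measure} and \eqref{eq:ssc} by quadratic growth of $J$ in $L^1$. This suffices for the minimizers of the discrete objective in a fixed ball around $\bar u$. Under a growth condition on $J'$, which the hypotheses of \cite{CWW} imply, we cover all discrete stationary points in that ball; see Theorem~\ref{thm:dist}. The difference matters: for $n\ge2$, conditions \eqref{eq:measure} and \eqref{eq:ssc} force $\bar u$ to be constant on each component of $\omega$ (Proposition~\ref{prop:negative}), whereas our conditions allow switching (Example~\ref{ex}).

Second, we treat boundary control in dimensions two and three.

Third, for boundary control the discretization of the state contributes an error of almost second order. Our main result, Theorem~\ref{thm:main}, is the estimate
\begin{equation}\label{eq:intro}
\|\bar u-\bar u_h\|_{L^1(\Gamma)}\le C_\varepsilon\,(H+h^{2-\varepsilon}+\alpha_h)
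\end{equation}
for the same two classes of discrete solutions under the same two growth conditions. Here $H$ is the size of the control cells, and $H=0$ if the control is not discretized. This theorem needs a smooth domain, a smooth symmetric operator, bounded $f$ and $y_d$, Lipschitz continuous $g$, and quasi-uniform meshes that fit $\Gamma$ exactly.

The difficulty in \eqref{eq:intro} is that a jump of $u$ causes a jump of $\partial_Ay$. The $W^{2,p}$ regularity with $p>n$ used in \cite{CWW} is then lost, and the usual argument bounds the uniform error of the reduced gradient only by $h^{1-\varepsilon}$. We show that the leading part of this error carries the factor $\bar\psi$, so that it can be absorbed by the growth of $J$. The proof also uses two regularity properties: the product $\bar y\bar\varphi$ is of class $C^1$ even if its factors are not, and quadratic growth implies a bound of perimeter type for $\bar u$.

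We turn to related work. For linear-quadratic problems with distributed control, bang-bang error estimates under \eqref{eq:measure} go back to Deckelnick and Hinze \cite{DH}, who use the variational discretization of \cite{Hinze}; see also \cite{Wachsmuth}. Semilinear equations are treated in \cite{CM}. The closest result to ours is due to Jork \cite{Jork}. For distributed controls that enter a semilinear equation additively, he obtains estimates for piecewise constant controls and for variational discretization from joint growth of the first and second variations, without \eqref{eq:measure}. Theorem~\ref{thm:dist} is a bilinear counterpart of those results. The Navier--Stokes equations are considered in \cite{FJ}, and the growth conditions themselves are studied in \cite{CW,DJV}. Error estimates for bilinear problems with a fixed Tikhonov term can be found in \cite{Winkler} for Robin coefficients and in \cite{OQS} for distributed controls. We know of no earlier error estimate for bang-bang Robin coefficients.

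Section~\ref{sec:abstract} contains an abstract error estimate. The continuous problems are analyzed in Section~\ref{sec:cont} and their discretizations in Section~\ref{sec:num}.

\section{Abstract framework}\label{sec:abstract}

Let $(X,\mathcal B,\eta)$ be a finite measure space and let $\|\cdot\|_1$ be the norm of $L^1(X)$. We minimize a functional $J$ over
\[
\uad=\{u\in L^\infty(X):\alpha\le u\le\beta\text{ a.e.}\},\qquad-\infty<\alpha<\beta<\infty .
\]
We fix $\bar u\in\uad$ and put $B_\delta=\{u\in\uad:\|u-\bar u\|_1\le\delta\}$. Throughout the paper, constants $C$ are independent of $u\in\uad$ and of the discretization parameters.

\subsection{Growth conditions}

Only first derivatives of $J$ are used.
\begin{itemize}
\item[\textbf{(H)}] $J$ is of class $C^1$ on an $L^\infty(X)$-neighborhood of $\uad$. For $u\in\uad$ we have $J'(u)v=\int_X\psi_uv\deta$ with $\psi_u\in L^\infty(X)$, and $\bar\psi=\psi_{\bar u}$ satisfies
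\[
\|\psi_u-\bar\psi\|_{L^\infty(X)}\le C\|u-\bar u\|_1^{1/2}.
\]
\end{itemize}
For given $\nu,\delta>0$, the two growth conditions are
\begin{align}
J(u)-J(\bar u)&\ge\nu\|u-\bar u\|_1^2&&\forall u\in B_\delta,\tag{G}\label{G}\\
J'(u)(u-\bar u)&\ge2\nu\|u-\bar u\|_1^2&&\forall u\in B_\delta.\tag{G$'$}\label{Gp}
\end{align}
Integration along segments shows that \eqref{Gp} implies \eqref{G}. The hypotheses of \cite[Theorems~2.8 and~4.4]{CWW} imply \eqref{Gp}, by \cite[Lemma~2.5]{CWW} and the mean value theorem.

Under \eqref{G}, the control $\bar u$ satisfies the first-order optimality condition. That is, $\bar u=\alpha$ where $\bar\psi>0$ and $\bar u=\beta$ where $\bar\psi<0$. Hence
\begin{equation}\label{eq:sign}
\bar u\bar\psi=\min(\alpha\bar\psi,\beta\bar\psi),\qquad J'(\bar u)(u-\bar u)=\int_X|\bar\psi|\,|u-\bar u|\deta\quad\forall u\in\uad .
\end{equation}

\subsection{Approximation results}

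Let $X_h\subset X$ be measurable. As in \cite{CWW}, controls on $X_h$ are extended by $\bar u$, so we work in
\[
\vh=\{u\in\uad:u=\bar u\text{ on }X\setminus X_h\}.
\]
The discrete problem is
\begin{equation}\tag{P$_h$}\label{Ph}
\text{minimize}\quad J_h(u)\quad\text{subject to}\quad u\in\uadh .
\end{equation}
Let $\sigma_h\ge0$ and $H=H(h)\ge0$ tend to zero with $h$. We assume the following for small $h$.
\begin{itemize}
\item[\textbf{(D1)}] The set $\uadh\subset\vh$ is convex and closed in $L^2(X)$. The functional $J_h$ is weakly lower semicontinuous on $\uad\subset L^2(X)$ and of class $C^1$ on an $L^\infty(X)$-neighborhood of $\uad$, with $J_h'(u)v=\int_{X_h}\psi_{h,u}v\deta$.
\item[\textbf{(D2)}] For all $u\in\vh$,
\[
|\psi_{h,u}-\psi_u|\le C\sigma_h\big(\sigma_h+|\bar\psi|+\|u-\bar u\|_1^{1/2}\big)\qquad\text{a.e. in }X_h .
\]
\item[\textbf{(D3)}] There is $\tilde u_h\in\uadh$ with $\|\tilde u_h-\bar u\|_1\le CH$ and
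\[
J'(u)(\tilde u_h-\bar u)\le CH\big(H+\|u-\bar u\|_1\big)\qquad\forall u\in\uad .
\]
\end{itemize}
We call $\bar u_h\in\uadh$ a stationary point of \eqref{Ph} if $J_h'(\bar u_h)(u-\bar u_h)\ge0$ for all $u\in\uadh$. Every local solution is stationary.

\begin{theorem}\label{thm:abstract}
Assume \textup{(H)} and \textup{(D1)--(D3)}, and let $h$ be small enough.
\begin{enumerate}
\item[\textup{(1)}] If \eqref{G} holds, then $J_h$ attains its minimum over $\uadh\cap B_\delta$. Every minimizer $\bar u_h$ is a local solution of \eqref{Ph} in the sense of $L^1(X)$, and
\begin{equation}\label{eq:abstract}
\|\bar u_h-\bar u\|_1\le C(H+\sigma_h^2).
\end{equation}
\item[\textup{(2)}] If \eqref{Gp} holds, then every stationary point $\bar u_h\in B_\delta$ of \eqref{Ph} satisfies \eqref{eq:abstract}.
\end{enumerate}
\end{theorem}

Assumption (D2) permits a uniform gradient error of size $\sigma_h$, but only $\sigma_h^2$ appears in \eqref{eq:abstract}. In \cite[Theorem~2.8]{CWW}, the bound for the control error is linear in the uniform gradient error. Part~(1) applies in particular to global solutions of \eqref{Ph} that converge to $\bar u$. Its proof compares function values, as is customary in perturbation theory \cite[Section~4.4]{BS}. Both parts rest on the next lemma.

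\begin{lemma}\label{lem:compare}
Assume \textup{(H)}, \textup{(D1)} and \textup{(D2)}. Suppose that either
\begin{itemize}
\item \eqref{G} holds, $D(u)=J(u)-J(\bar u)$ and $D_h(u)=J_h(u)-J_h(\bar u)$, or
\item \eqref{Gp} holds, $D(u)=J'(u)(u-\bar u)$ and $D_h(u)=J_h'(u)(u-\bar u)$.
\end{itemize}
Then, for small $h$,
\[
|D_h(u)-D(u)|\le\tfrac12D(u)+C\sigma_h^4\qquad\forall u\in\vh\cap B_\delta .
\]
\end{lemma}

\begin{proof}
Put $m=\|u-\bar u\|_1$ and $\ell=J'(\bar u)(u-\bar u)$. We apply (H) and (D2) at the points of the segment from $\bar u$ to $u$. In both cases, (H) gives $\ell\le D(u)+Cm^{3/2}$. With (D2) and \eqref{eq:sign} we get
\[
|D_h(u)-D(u)|\le C\sigma_h(\sigma_hm+\ell+m^{3/2})\le C\sigma_hD(u)+C\sigma_h^2m+C\sigma_hm^{3/2}.
\]
For small $h$ the first term is at most $D(u)/4$. By Young's inequality, the sum of the other two is at most $\nu m^2/4+C\sigma_h^4$. Finally, $\nu m^2\le D(u)$.
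\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
(1) For small $h$, the set $\uadh\cap B_\delta$ contains $\tilde u_h$. It is weakly compact in $L^2(X)$, so a minimizer $\bar u_h$ exists. We use the first case of Lemma~\ref{lem:compare}. By (D3) and the mean value theorem, $D(\tilde u_h)\le CH^2$. Thus
\[
\tfrac12D(\bar u_h)-C\sigma_h^4\le D_h(\bar u_h)\le D_h(\tilde u_h)\le C(H^2+\sigma_h^4),
\]
and \eqref{G} yields \eqref{eq:abstract}. In particular $\|\bar u_h-\bar u\|_1<\delta$ for small $h$, so $\bar u_h$ is a local solution.

(2) Put $m=\|\bar u_h-\bar u\|_1$. By \eqref{eq:sign} and (D3) with $u=\bar u$, we have $\int_X|\bar\psi||\tilde u_h-\bar u|\deta\le CH^2$. The second case of Lemma~\ref{lem:compare}, stationarity, (D3) and (D2) give
\begin{align*}
\nu m^2-C\sigma_h^4&\le J_h'(\bar u_h)(\bar u_h-\bar u)\le J_h'(\bar u_h)(\tilde u_h-\bar u)\\
&\le CH(H+m)+C\sigma_h(\sigma_hH+H^2+m^{1/2}H)\le CH(H+m+\sigma_h^2).
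\end{align*}
Now \eqref{eq:abstract} follows from Young's inequality.
\end{proof}

\section{Analysis of the bilinear control problems}\label{sec:cont}

From now on $n\in\{2,3\}$ and $0\le\alpha<\beta$. We let $Ay=-\dvg(\sfA\nabla y)+a_0y$, with a uniformly elliptic matrix field $\sfA$ and $0\le a_0\in L^\infty(\Omega)$, and we set
\[
a(y,z)=\int_\Omega(\sfA\nabla y\cdot\nabla z+a_0yz)\dx .
\]
The norm of $W^{j,s}(\Omega)$ is written $\|\cdot\|_{j,s}$, and $\|\cdot\|_\infty$ is the supremum norm. The nonlinearity is as in \cite{CWW}.
\begin{itemize}
\item[\textbf{(A1)}] The Carath\'eodory function $b(x,y)$ is of class $C^2$ in $y$, with derivatives $b'$ and $b''$. We have $b(\cdot,0)=0$ and $b'\ge0$. On each set $\Omega\times[-M,M]$, both derivatives are bounded, and $b''$ is uniformly continuous in $y$, uniformly with respect to $x$.
\end{itemize}

\subsection{The distributed control problem}\label{sec:dist}

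For \eqref{eq:dist} we take $X=\omega$ with the Lebesgue measure, in the setting of \cite[Section~4]{CWW}.
\begin{itemize}
\item[\textbf{(A2)}] The domain $\Omega$ is convex and of class $C^{1,1}$, the set $\omega$ is open with $\bar\omega\subset\Omega$, the field $\sfA$ is Lipschitz continuous, and $f,y_d\in L^{\bar p}(\Omega)$ for some $\bar p>n$.
\end{itemize}
With $V=H^1_0(\Omega)$, the adjoint state $\varphi_u\in V$ is defined by
\begin{equation}\label{eq:adjoint}
a(z,\varphi_u)+\int_\Omega b'(\cdot,y_u)\varphi_uz\dx+\int_Xu\varphi_uz\deta=\int_\Omega(y_u-y_d)z\dx\qquad\forall z\in V .
\end{equation}
We take the following facts from \cite[Sections~3.1 and~4]{CWW}. The functional $J$ is of class $C^2$, with $\psi_u=-y_u\varphi_u$. The functions $y_u$ and $\varphi_u$ are bounded in $W^{2,\bar p}(\Omega)$, so the $\psi_u$ are uniformly Lipschitz continuous. If $0\le c\in L^\infty(\Omega)$, then the solution $w\in V$ of $Aw+cw=F$ satisfies
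\begin{equation}\label{eq:dirichlet}
\|w\|_\infty\le C\|F\|_{L^2(\Omega)},\qquad\|w\|_{L^2(\Omega)}\le C\|F\|_{L^1(\Omega)} .
\end{equation}
Subtracting the equations gives $\|y_u-\bar y\|_\infty+\|\varphi_u-\bar\varphi\|_\infty\le C\|u-\bar u\|_{L^2(\omega)}$. Hence (H) holds.

The next observation explains why we avoid \eqref{eq:ssc}. It uses that the bilinear term dominates the second derivative on small scales, an effect also exploited in \cite{MP}.

\begin{proposition}\label{prop:negative}
Assume \textup{(A1)}, \textup{(A2)}, the first-order condition for $\bar u$, and \eqref{eq:measure}. If \eqref{eq:ssc} holds for some $\tau>0$ and $\kappa'\in\R$, then $\bar u$ is constant a.e.\ on each connected component of $\omega$.
\end{proposition}

\begin{proof}
By \eqref{eq:measure}, $\bar\psi\ne0$ a.e. If the claim fails, the continuous function $\bar\psi$ therefore takes both signs on some component. Then $0<\bar\psi<\tau$ on a closed ball $B\subset\omega$. On $B$ we have $\bar u=\alpha$, and $\bar y$ and $\bar\varphi$ are bounded away from zero and have opposite signs. Every $v\ge0$ in $L^2(\omega)$ with support in $B$ belongs to $C_{\bar u}^\tau$.

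Let $S$ be the inverse of $A+b'(\cdot,\bar y)+\chi_\omega\bar u$ with Dirichlet conditions. It preserves positivity. The formula for $J''$ in \cite[Theorem~3.2]{CWW} and \eqref{eq:dirichlet} give, for such $v$ and some $c>0$,
\begin{align*}
J''(\bar u)v^2&=\int_\Omega\big(1-\bar\varphi b''(\cdot,\bar y)\big)|S(\bar yv)|^2\dx+2\int_B\bar\varphi v\,S(\bar yv)\dx\\
&\le C\|v\|_1^2-c\int_Bv\,Sv\dx .
\end{align*}
By coercivity, the last integral is at least a positive multiple of $\|v\|_{V^*}^2$. So \eqref{eq:ssc} yields $\|v\|_{V^*}\le C\|v\|_1$ for all these $v$. By duality, every function in $H^1_0(\Omega)$ is then bounded on $B$. This is false for $n\ge2$.
\end{proof}

\subsection{The boundary control problem}\label{sec:robin}

For \eqref{eq:robin} we take $X=\Gamma$ with the surface measure $\eta$, and $V=H^1(\Omega)$.
\begin{itemize}
\item[\textbf{(A3)}] The boundary $\Gamma$ and the coefficients $\sfA=\sfA^\top$ and $a_0$ are of class $C^\infty$, and $a$ is coercive on $H^1(\Omega)$. Moreover, $f,y_d\in L^\infty(\Omega)$ and $g\in C^{0,1}(\bar\Omega)$.
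\end{itemize}
In this subsection (A1) and (A3) are in force. Let $w=N(F,\gamma)$ be the weak solution of $Aw=F$ in $\Omega$, $\partial_Aw=\gamma$ on $\Gamma$. We use the classical $L^s$ theory of this problem \cite[Chapter~2]{Grisvard} and its consequences by duality and interpolation. For $1<s<\infty$, the form $a$ induces an isomorphism $W^{1,s}(\Omega)\to W^{1,s'}(\Omega)^*$, and
\begin{align}
\|N(F,\gamma)\|_{1,s}&\le C_s(\|F\|_\infty+\|\gamma\|_\infty),\label{eq:W1}\\
\|N(F,\gamma|_\Gamma)\|_{2,s}&\le C_s(\|F\|_{L^s(\Omega)}+\|\gamma\|_{1,s}),\label{eq:W2}\\
\|N(F,\gamma)\|_{H^1(\Gamma)}&\le C(\|F\|_{L^2(\Omega)}+\|\gamma\|_{L^2(\Gamma)}).\label{eq:H1G}
\end{align}

Let $\mu$ be the sum of the Lebesgue measure on $\Omega$ and of $\eta$. It satisfies $\mu(B(x,r))\le Cr^{n-1}$ for all balls. We identify a function $w$ on $\bar\Omega$ with the pair $(w|_\Omega,w|_\Gamma)$. Then $Nw(x)=\int G(x,\xi)w(\xi)\dmu(\xi)$ with a symmetric Green's function $G\ge0$. Put $\Phi(r)=1+|\log r|$ if $n=2$ and $\Phi(r)=1/r$ if $n=3$. By \cite{Krasovskii},
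\begin{equation}\label{eq:green}
G(x,\xi)\le C\Phi(|x-\xi|),\qquad|\nabla_\xi^jG(x,\xi)|\le C|x-\xi|^{2-n-j},\quad j=1,2 .
\end{equation}
This implies
\begin{equation}\label{eq:N}
\begin{gathered}
\|Nw\|_\infty\le C\|w\|_\infty^{1/2}\|w\|_{L^1(\mu)}^{1/2},\\
\|Nw\|_{L^2(\Omega)}\le C\|w\|_{L^1(\mu)},\qquad\|N(F,0)\|_\infty\le C\|F\|_{L^2(\Omega)} .
\end{gathered}
\end{equation}
For the first inequality, use $\Phi(r)\le Cr^{-(n-1)/2}$ and split the integral at $|x-\xi|=r$. This gives the bound $C\|w\|_\infty r^{(n-1)/2}+C\|w\|_{L^1(\mu)}r^{-(n-1)/2}$, which we minimize in $r$. The other two hold because $G(x,\cdot)$ is bounded in $L^2(\Omega)$.

If $c\ge0$ and $u\ge0$ are bounded, the weak maximum principle shows that
\begin{equation}\label{eq:max}
Aw+cw=F,\quad\partial_Aw+uw=\gamma\qquad\Longrightarrow\qquad|w|\le N(|F|,|\gamma|).
\end{equation}
By monotonicity, \eqref{eq:robin} has a unique bounded weak solution $y_u$. We define $\varphi_u$ by \eqref{eq:adjoint}. The implicit function theorem, applied as in \cite[Theorem~3.1]{CWW}, shows that $J$ is of class $C^1$ near $\uad$ with $\psi_u=-y_u\varphi_u$. We regard $\psi_u$ as a function on $\bar\Omega$. By \eqref{eq:max}, \eqref{eq:W1} and \eqref{eq:H1G}, the functions $y_u$ and $\varphi_u$ are bounded in $H^1(\Gamma)$ and in each $W^{1,s}(\Omega)$, $s<\infty$, uniformly in $u\in\uad$. In particular, the states are relatively compact in $C(\bar\Omega)$, and so $J$ is weak* sequentially continuous on $\uad$.

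\begin{lemma}\label{lem:reg}
For all $u\in\uad$ we have
\begin{equation}\label{eq:stab}
\|y_u-\bar y\|_\infty+\|\varphi_u-\bar\varphi\|_\infty+\|\psi_u-\bar\psi\|_{H^1(\Gamma)}\le C\|u-\bar u\|_1^{1/2}.
\end{equation}
In particular, \textup{(H)} holds. If $\bar u$ satisfies the first-order condition, then $\bar\psi\in W^{2,s}(\Omega)$ for all $s<\infty$, and hence $\bar\psi\in C^1(\bar\Omega)$.
\end{lemma}

\begin{proof}
Put $v=u-\bar u$ and $m=\|v\|_1$. The difference $y_u-\bar y$ solves a problem as in \eqref{eq:max} with $F=0$ and $\gamma=-v\bar y$. The difference $\varphi_u-\bar\varphi$ solves one with $|F|\le C|y_u-\bar y|$ and $\gamma=-v\bar\varphi$. By \eqref{eq:N}, both are bounded by $Cm^{1/2}$. We move the zero-order terms to the right-hand sides and use \eqref{eq:H1G} with $\|v\|_{L^2(\Gamma)}\le Cm^{1/2}$. This gives the same bound in $H^1(\Gamma)$. Since $H^1(\Gamma)\cap L^\infty(\Gamma)$ is an algebra, \eqref{eq:stab} follows.

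For smooth $z$, the symmetry of $\sfA$ gives
\[
a(\bar y,\bar\varphi z)+a(\bar yz,\bar\varphi)=a(\bar y\bar\varphi,z)+\int_\Omega(a_0\bar y\bar\varphi+2\sfA\nabla\bar y\cdot\nabla\bar\varphi)z\dx .
\]
Inserting the state and adjoint equations, we find $\bar y\bar\varphi=N(F,\,g\bar\varphi+2\bar u\bar\psi)$ with
\[
F=\bar\varphi\big(f-b(\cdot,\bar y)\big)+\bar y\big(\bar y-y_d-b'(\cdot,\bar y)\bar\varphi\big)-a_0\bar y\bar\varphi-2\sfA\nabla\bar y\cdot\nabla\bar\varphi\in L^s(\Omega).
\]
By \eqref{eq:sign}, $\bar u\bar\psi$ is the trace of $\min(\alpha\bar\psi,\beta\bar\psi)\in W^{1,s}(\Omega)$. Thus \eqref{eq:W2} applies.
\end{proof}

The following lemma takes over the role of the measure condition.

\begin{lemma}\label{lem:average}
Assume \eqref{G} and fix $M>0$. Let $q$ be a symmetric measurable function on $\Gamma\times\Gamma$ with
\[
0\le q(x,\xi)\le Mt^{1-n}\chi_{\{|x-\xi|\le t\}},\qquad\int_\Gamma q(x,\xi)\deta(\xi)\le1 .
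\]
Set $\tilde v(x)=\int_\Gamma q(x,\xi)(\bar u(\xi)-\bar u(x))\deta(\xi)$. There are $C$ and $t_0>0$, independent of $q$ and $t$, such that for $0<t\le t_0$
\begin{equation}\label{eq:average}
\|\tilde v\|_1\le Ct,\qquad|J'(u)\tilde v|\le Ct\,(t+\|u-\bar u\|_1)\quad\forall u\in\uad .
\end{equation}
Moreover,
\begin{equation}\label{eq:BV}
\iint_{|x-\xi|\le t}|\bar u(x)-\bar u(\xi)|\deta(x)\deta(\xi)\le Ct^n\qquad\forall t>0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $J$ is weak* sequentially continuous, \eqref{G} and \cite[Theorem~2.1]{CWW} imply $\bar u\in\{\alpha,\beta\}$ a.e. Hence $\bar u(\xi)-\bar u(x)$ does not change sign for fixed $x$, and
\[
\tilde m:=\|\tilde v\|_1=\iint q(x,\xi)|\bar u(\xi)-\bar u(x)|\deta\deta .
\]
Approximating $\bar u$ in $L^1(\Gamma)$ by continuous functions, we see that $\tilde m\to0$ as $t\to0$, uniformly in $q$. Each value of $\bar u+\tilde v$ is an average of values of $\bar u$. Thus $\bar u+\tilde v\in B_\delta$ for small $t$.

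The symmetry of $q$ gives
\[
\int_\Gamma w\tilde v\deta=-\frac12\iint q(x,\xi)\big(\bar u(\xi)-\bar u(x)\big)\big(w(\xi)-w(x)\big)\deta\deta .
\]
For the Lipschitz function $w=\bar\psi$, the modulus of this expression is at most $Ct\tilde m$. For $w\in H^1(\Gamma)$, the usual estimate of translations in local charts yields
\[
\iint q(x,\xi)|w(\xi)-w(x)|^2\deta\deta\le Ct^2\|w\|_{H^1(\Gamma)}^2 .
\]
We use this for $w=\psi_u-\bar\psi$, together with the Cauchy--Schwarz inequality and \eqref{eq:stab}. Altogether,
\begin{equation}\label{eq:average2}
|J'(u)\tilde v|\le Ct\big(\tilde m+\tilde m^{1/2}\|u-\bar u\|_1^{1/2}\big)\qquad\forall u\in\uad .
\end{equation}
By \eqref{G}, the mean value theorem and \eqref{eq:average2},
\[
\nu\tilde m^2\le J(\bar u+\tilde v)-J(\bar u)\le Ct\tilde m .
\]
So $\tilde m\le Ct$, and \eqref{eq:average} follows from \eqref{eq:average2}. The choice $q=ct^{1-n}\chi_{\{|x-\xi|\le t\}}$ with a small fixed $c>0$ gives \eqref{eq:BV} for $t\le t_0$. For larger $t$ it is trivial.
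\end{proof}

\subsection{Switching controls that satisfy the growth conditions}

We give a simple criterion in order to show that our hypotheses can be met.

\begin{proposition}\label{prop:criterion}
Let $b=0$, and consider \eqref{eq:dist} under \textup{(A2)} or \eqref{eq:robin} under \textup{(A3)}. Suppose that $\bar u$ satisfies the first-order condition and \eqref{eq:measure}, and that $\inf_X|\bar y|>0$. Then \eqref{Gp} holds for some $\nu,\delta>0$.
\end{proposition}

\begin{proof}
Put $v=u-\bar u$, $m=\|v\|_1$, $\ell=J'(\bar u)v$ and $a_u(w,z)=a(w,z)+\int_Xuwz\deta$. The differences $e=y_u-\bar y$ and $\phi=\varphi_u-\bar\varphi$ satisfy
\[
a_u(e,z)=-\int_Xv\bar yz\deta,\qquad a_u(z,\phi)=\int_\Omega ez\dx-\int_Xv\bar\varphi z\deta\qquad\forall z\in V .
\]
Define $\zeta\in V$ by $a_u(\zeta,z)=\int_Xvy_uz\deta$. Then $a_u(e+\zeta,z)=\int_Xvez\deta$. From \eqref{eq:dirichlet}, or from \eqref{eq:max} and \eqref{eq:N}, we get $\|e\|_\infty+\|\zeta\|_\infty\le Cm^{1/2}$ and $\|e+\zeta\|_{L^2(\Omega)}\le Cm^{3/2}$. Evaluating $a_u(\zeta,\phi)$ in two ways yields
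\[
J'(u)v=\ell-\int_Xv(\bar\varphi e+y_u\phi)\deta=\ell+\int_Xv\bar\varphi(\zeta-e)\deta-\int_\Omega e\zeta\dx .
\]
We have $\|v\bar\varphi\|_1\le C\ell$ by \eqref{eq:sign} and the assumption on $\bar y$. Also $4e\zeta\le(e+\zeta)^2$. Hence $J'(u)v\ge(1-Cm^{1/2})\ell-Cm^3$. Finally, \eqref{eq:measure} implies $\ell\ge m^2/(4(\beta-\alpha)K)$ by \cite[Theorem~2.3]{CWW}.
\end{proof}

\begin{example}\label{ex}
Let $\Omega$ be the unit ball, $A=-\Delta+1$, $b=0$, $f=1$, $g=0$ and $\varrho=(1-|x|^2)/2$. Let $\bar u=\beta$ for $x_1>0$ and $\bar u=\alpha$ otherwise.

In the distributed case, take $\omega=B(0,1/2)$, $\bar\varphi=x_1\varrho$ and $y_d=\bar y-A\bar\varphi-\chi_\omega\bar u\bar\varphi$. The strong maximum principle gives $\bar y>0$ on $\bar\omega$.

In the boundary case, take
\[
\bar\varphi=x_1+\varrho\Big(x_1+\frac{\alpha+\beta}2x_1+\frac{\beta-\alpha}2\sqrt{x_1^2+\varrho^2}\Big)\in W^{2,\infty}(\Omega),\qquad y_d=\bar y-A\bar\varphi .
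\]
On $\Gamma$ we have $\bar\varphi=x_1$ and $\partial_A\bar\varphi=-\bar u\bar\varphi$. For small $c>0$, the function $c(1+\beta\varrho)$ is a subsolution of the state equation, so $\bar y\ge c$.

In both cases $\bar\varphi$ is the adjoint state and Proposition~\ref{prop:criterion} applies. In the first case \eqref{eq:ssc} fails, by Proposition~\ref{prop:negative}. In the second case $\partial_A\bar y=-\bar u\bar y$ jumps, so $\bar y\notin C^1(\bar\Omega)$.
\end{example}

\section{Numerical approximation of the bilinear control problems}\label{sec:num}

Let $Y_h\subset V\cap W^{1,\infty}(\Omega)$ be a finite element space, with $0<h\le1$. The discrete state $y_h(u)\in Y_h$ and the discrete adjoint state $\varphi_h(u)\in Y_h$ are the unique solutions of
\begin{align*}
a(y_h,z)+\int_\Omega b(\cdot,y_h)z\dx+\int_{X_h}uy_hz\deta&=\int_\Omega fz\dx+\int_\Gamma gz\deta,\\
a(z,\varphi_h)+\int_\Omega b'(\cdot,y_h)\varphi_hz\dx+\int_{X_h}u\varphi_hz\deta&=\int_\Omega(y_h-y_d)z\dx
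\end{align*}
for all $z\in Y_h$. The term with $g$ is absent in the distributed case. With $0\le\alpha_h\to0$ we set
\[
J_h(u)=\frac12\|y_h(u)-y_d\|_{L^2(\Omega)}^2+\frac{\alpha_h}2\|u\|_{L^2(X_h)}^2,
\]
so that $\psi_{h,u}=\alpha_hu-y_h(u)\varphi_h(u)$.

Let $0\le H=H(h)\to0$. If $H>0$, we divide $X_h$ into finitely many measurable cells of positive measure and diameter at most $H$. Then $\uadh$ consists of those $u\in\vh$ that are constant on each cell, and $\tilde u_h$ is obtained by averaging $\bar u$ over the cells. If $H=0$, we use the variational discretization $\uadh=\vh$ and put $\tilde u_h=\bar u$; then (D3) is trivial. Since $Y_h$ has finite dimension, $u\mapsto y_h(u)$ is weakly continuous on $\uad$, and (D1) holds in all cases.

\subsection{Distributed control}

Let $X_h=\omega_h\subset\omega$ and
\[
\rho_h=\sup_{u\in\uad}\big(\|y_u-y_h(u)\|_\infty+\|\varphi_u-\varphi_h(u)\|_\infty\big).
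\]

\begin{theorem}\label{thm:dist}
Assume \textup{(A1)}, \textup{(A2)}, \eqref{G} and $\rho_h\to0$. For small $h$, the minimizers $\bar u_h$ of $J_h$ over $\uadh\cap B_\delta$ exist, are local solutions of \eqref{Ph}, and satisfy
\[
\|\bar u-\bar u_h\|_{L^1(\omega_h)}\le C(H+\rho_h+\alpha_h).
\]
Under \eqref{Gp}, this estimate holds for every stationary point of \eqref{Ph} in $B_\delta$.
\end{theorem}

\begin{proof}
Assumption (D2) holds with $\sigma_h^2=\rho_h+\alpha_h$. Let $H>0$ and $\tilde v=\tilde u_h-\bar u$. This function has mean zero on each cell and vanishes outside $\omega_h$. As the $\psi_u$ are uniformly Lipschitz continuous, $|J'(u)\tilde v|\le CH\|\tilde v\|_1$ for all $u\in\uad$. Since $\|\tilde v\|_1\to0$, condition \eqref{G} and the mean value theorem give $\nu\|\tilde v\|_1^2\le CH\|\tilde v\|_1$ for small $h$. This proves (D3), and Theorem~\ref{thm:abstract} applies.
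\end{proof}

The scheme of \cite[Section~4]{CWW} uses linear elements on a quasi-uniform triangulation of an inscribed polyhedron whose boundary is within $O(h^2)$ of $\Gamma$. The cells are the simplices contained in $\bar\omega$, and $|\omega\setminus\omega_h|\le Ch^{p_\omega}$ with $p_\omega>n/2$ is assumed. For this scheme $H=h$, and $\rho_h\le Ch$ by \cite[Lemma~4.1]{CWW}. We obtain the order $h+\alpha_h$. Thus, for $n\in\{2,3\}$, Theorem~\ref{thm:dist} contains \cite[Theorem~4.4]{CWW}.

\subsection{Boundary control}

Now $X_h=\Gamma$. If $H>0$, we require each cell to have measure at least $cH^{n-1}$, with a fixed $c>0$. The cells need not be related to the finite element mesh.

Let $Y_h$ be the space of continuous linear elements on a quasi-uniform triangulation of $\bar\Omega$. The elements $T$ have diameter at most $h$ and are curved at the boundary so as to fit $\Gamma$ exactly, cf.\ \cite{Bernardi,Schatz}. Let $I_h$ be the nodal interpolation. The Ritz projection $R_h$ is defined by $a(w-R_hw,z)=0$ for all $z\in Y_h$. We use only the following known properties.
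\begin{itemize}
\item[\textbf{(F1)}] For $1<s<\infty$ we have $\inf_{z\in Y_h}\|w-z\|_{1,s}\le C_sh\|w\|_{2,s}$. For $z\in Y_h$ and $1\le s\le\infty$,
\[
\|z\|_{W^{1,s}(T)}\le Ch^{-1}\|z\|_{L^s(T)},\qquad\|z\|_{L^\infty(T)}\le Ch^{-n/s}\|z\|_{L^s(T)} .
\]
\item[\textbf{(F2)}] Let $h\le r\le\operatorname{diam}\Omega$, and let $\phi$ be smooth with $|\nabla^i\phi|\le Mr^{-i}$ for $i=0,1,2$. For $z\in Y_h$ and $1\le s\le\infty$,
\[
\|\phi z-I_h(\phi z)\|_{W^{1,s}(T)}\le CMh\big(r^{-1}\|\nabla z\|_{L^s(T)}+r^{-2}\|z\|_{L^s(T)}\big).
\]
\item[\textbf{(F3)}] For $1<s<\infty$ we have $\|R_hw\|_{1,s}\le C_s\|w\|_{1,s}$.
\end{itemize}
Property (F2) is the superapproximation of \cite{NS}. Property (F3) follows by interpolation and duality from the $W^{1,\infty}$ stability of $R_h$ for smooth Neumann problems \cite{Schatz}.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:problem} with the state equation \eqref{eq:robin}, $n\in\{2,3\}$, and the discretization just described. Assume \textup{(A1)}, \textup{(A3)} and \eqref{G}, and let $\varepsilon\in(0,1)$. For small $h$, the minimizers $\bar u_h$ of $J_h$ over $\uadh\cap B_\delta$ exist, are local solutions of \eqref{Ph}, and satisfy
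\begin{equation}\label{eq:main}
\|\bar u-\bar u_h\|_{L^1(\Gamma)}\le C_\varepsilon\,(H+h^{2-\varepsilon}+\alpha_h).
\end{equation}
Under \eqref{Gp}, this estimate holds for every stationary point of \eqref{Ph} in $B_\delta$.
\end{theorem}

For $H=h$ the order is $h+\alpha_h$, with no logarithmic loss. If $H$ and $\alpha_h$ are $O(h^2)$, in particular if both vanish, the order is $h^{2-\varepsilon}$.

The proof takes three lemmas, in which (A1), (A3) and \eqref{G} are assumed. We write $P\preceq Q$ if for every $\varepsilon>0$ there is $C_\varepsilon$ such that $P\le C_\varepsilon h^{-\varepsilon}Q$. The constant must not depend on $h$, on the control, or on the points involved.

From (F1), (F3) and the Aubin--Nitsche argument, we get $\|w-R_hw\|_{L^s(\Omega)}+h\|w-R_hw\|_{1,s}\le C_sh^j\|w\|_{j,s}$ for $j=1,2$. The Gagliardo--Nirenberg inequality then gives
\begin{equation}\label{eq:ritz}
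\|w-R_hw\|_\infty\le C_sh^{j-n/s}\|w\|_{j,s},\qquad j=1,2,\quad n<s<\infty .
\end{equation}
Together with \eqref{eq:W2}, this shows that
\begin{equation}\label{eq:smooth}
\|(I-R_h)N(F,\gamma|_\Gamma)\|_\infty\preceq h^2\big(\|F\|_\infty+\|\gamma\|_{1,\infty}\big).
\end{equation}

For $x\in\bar\Omega$, define $G_h(x,\cdot)\in Y_h$ by $a(z,G_h(x,\cdot))=z(x)$ for all $z\in Y_h$. The kernel $K_h=G-G_h$ is symmetric, and for bounded $w$
\begin{equation}\label{eq:repr}
(I-R_h)Nw(x)=\int K_h(x,\xi)w(\xi)\dmu(\xi).
\end{equation}
Pointwise estimates for such kernels go back to Schatz and Wahlbin \cite{SW}. We include a proof of a version that holds up to the boundary.

\begin{lemma}\label{lem:kernel}
Let $x,\xi\in\bar\Omega$ and $r=|x-\xi|>0$. Then
\[
|K_h(x,\xi)|\preceq\Phi(r)\quad\text{if }r\le h,\qquad|K_h(x,\xi)|\preceq h^2r^{-n}\quad\text{if }r\ge h .
\]
\end{lemma}

\begin{proof}
By (F1) and the Sobolev embedding, $\|z\|_\infty^2\preceq h^{2-n}a(z,z)$ for $z\in Y_h$. Taking $z=G_h(x,\cdot)$ gives $|G_h|\preceq h^{2-n}$. With \eqref{eq:green}, this proves the claim whenever $r/h$ is bounded by a fixed number. So we fix an integer $p\ge1$ and assume $r\ge8ph$. In the rest of the proof, constants may depend on $p$.

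\emph{Step 1: reduction to a discrete harmonic function.} Let $D=\bar\Omega\cap B(\xi,r/2)$. We multiply $G(x,\cdot)$ by a standard cutoff function that equals one on $D$ and is supported in $B(\xi,3r/4)$, and call the product $\tilde G$. By \eqref{eq:green}, $\|\tilde G\|_{2,\infty}\preceq r^{-n}$. Hence \eqref{eq:ritz} gives
\[
\|\tilde G-R_h\tilde G\|_\infty\preceq h^2r^{-n}.
\]
Put $w=R_h\tilde G-G_h(x,\cdot)\in Y_h$. Then $K_h(x,\cdot)=\tilde G-R_h\tilde G+w$ on $D$, and $a(w,z)=0$ for all $z\in Y_h$ supported in $D$. By \eqref{eq:smooth}, \eqref{eq:repr} and duality, $\|K_h(x,\cdot)\|_{L^1(\Omega)}\preceq h^2$. Therefore
\[
Q:=r^{-n}\|w\|_{L^1(D)}\preceq h^2r^{-n},
\]
and it remains to bound $|w(\xi)|$ in terms of $Q$.

\emph{Step 2: a local estimate.} Let $D_j=\bar\Omega\cap\bar B(\xi,jr/(4p))$ and $M_j=\max_{D_j}|w|$ for $0\le j\le p$. For $j<p$, choose a smooth $\phi$ that equals one on $D_j$, is supported in $B(\xi,(j+\frac12)r/(4p))$, and satisfies $|\nabla^i\phi|\le Cr^{-i}$ for $i\le2$. All elements that meet its support lie in $D_{j+1}$. For $z\in Y_h$ we have $a(w,I_h(\phi z))=0$, and integration by parts gives
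\[
a(\phi w,z)=a\big(w,\phi z-I_h(\phi z)\big)+\int_\Omega w\big(2\sfA\nabla\phi\cdot\nabla z+z\dvg(\sfA\nabla\phi)\big)\dx-\int_\Gamma wz\,\partial_A\phi\deta .
\]
We estimate the first term by (F2) with $s=1$ and the inverse inequality for $w$. This yields
\begin{align*}
|a(\phi w,z)|&\le CM_{j+1}\big(r^{-1}\|\nabla z\|_{L^1(D)}+r^{-2}\|z\|_{L^1(D)}+r^{-1}\|z\|_{L^1(\Gamma\cap D)}\big)\\
&\le CM_{j+1}r^{n/4-1}\|z\|_{1,4/3}.
\end{align*}
The last step uses H\"older's inequality and the Sobolev and trace embeddings of $W^{1,4/3}(\Omega)$ with their critical exponents.

For $\zeta\in W^{1,4/3}(\Omega)$ we have $a(R_h(\phi w),\zeta)=a(\phi w,R_h\zeta)$. Hence (F3) and the isomorphism property of $a$ give $\|R_h(\phi w)\|_{1,4}\le CM_{j+1}r^{n/4-1}$. By (F1)--(F3), also
\[
\|\phi w-R_h(\phi w)\|_{1,4}\le C\|\phi w-I_h(\phi w)\|_{1,4}\le CM_{j+1}r^{n/4-1}.
\]
Let $\theta=4n/(3n+4)<1$, so that $\theta(1-n/4)=n(1-\theta)$. The Gagliardo--Nirenberg inequality now gives
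\[
M_j\le\|\phi w\|_\infty\le C\|\phi w\|_{1,4}^\theta\|\phi w\|_{L^1(\Omega)}^{1-\theta}\le CM_{j+1}^\theta Q^{1-\theta}.
\]

\emph{Step 3: iteration.} The elements that meet $D_p$ lie in $D$, so $M_p\le Ch^{-n}Q$ by (F1). Applying Step~2 $p$ times, we obtain $|w(\xi)|=M_0\le Ch^{-n\theta^p}Q$. The exponent $n\theta^p$ can be made arbitrarily small, which proves the lemma.
\end{proof}

Summing over dyadic shells and using $\mu(B(x,t))\le Ct^{n-1}$, we deduce that for $x\in\bar\Omega$
\begin{equation}\label{eq:moments}
\int|K_h(x,\xi)|\,(|x-\xi|+h)\dmu(\xi)\preceq h^2,\qquad\int_\Gamma|K_h(x,\xi)|\deta(\xi)\preceq\frac{h^2}{\dist(x,\Gamma)+h}.
\end{equation}
For $w\in L^\infty(\Gamma)$ we define the continuous function
\[
k_w=(I-R_h)N(0,w)=\int_\Gamma K_h(\cdot,\xi)w(\xi)\deta(\xi).
\]
It will describe the leading part of the error in both the state and the adjoint state.

\begin{lemma}\label{lem:k}
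For all $u\in\uad$,
\begin{equation}\label{eq:ku}
\|k_u\|_\infty\preceq h,\qquad\|N(|k_u|,0)\|_\infty\preceq h^2,\qquad\|k_u-k_{\bar u}\|_{L^1(\mu)}\preceq h\|u-\bar u\|_1 .
\end{equation}
Furthermore,
\begin{equation}\label{eq:kbar}
\|k_{\bar u}\|_{L^1(\mu)}\preceq h^2,\qquad\|\bar\psi k_{\bar u}\|_\infty\preceq h^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:moments}, $|k_u|\preceq h^2/(\dist(\cdot,\Gamma)+h)$. This gives the first bound in \eqref{eq:ku} and also $\|k_u\|_{L^1(\Omega)}\preceq h^2$. It gives the second bound as well, because by \eqref{eq:green} the integrals of $G(x,\cdot)$ over the parallel surfaces $\{\dist(\cdot,\Gamma)=t\}$ are bounded uniformly in $x$ and small $t$. The third bound follows from Fubini's theorem, the symmetry of $K_h$, and the first inequality in \eqref{eq:moments}.

For a.a.\ $x\in\Gamma$ we write
\[
k_{\bar u}(x)=\bar u(x)\,(I-R_h)N(0,1)(x)+\int_\Gamma K_h(x,\xi)\big(\bar u(\xi)-\bar u(x)\big)\deta(\xi).
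\]
The first term is $\preceq h^2$ in modulus by \eqref{eq:smooth}. For the second we use Lemma~\ref{lem:kernel} and \eqref{eq:BV}. With sums over $t=2^ih$, $i\in\mathbb Z$, its norm in $L^1(\Gamma)$ is
\[
\preceq\sum_{t\le h}\Phi(t)\,t^n+\sum_{h<t\le2\operatorname{diam}\Omega}h^2t^{-n}\,t^n\preceq h^2 .
\]
This proves the first bound in \eqref{eq:kbar}. Finally, for $x\in\bar\Omega$,
\[
\bar\psi(x)k_{\bar u}(x)=(I-R_h)N(0,\bar u\bar\psi)(x)+\int_\Gamma K_h(x,\xi)\bar u(\xi)\big(\bar\psi(x)-\bar\psi(\xi)\big)\deta(\xi).
\]
By Lemma~\ref{lem:reg} and \eqref{eq:sign}, $\bar\psi$ is Lipschitz continuous and $\bar u\bar\psi$ is the trace of a Lipschitz function. So \eqref{eq:smooth} and \eqref{eq:moments} give the second bound in \eqref{eq:kbar}.
\end{proof}

We can now estimate the error of the reduced gradient.

\begin{lemma}\label{lem:gradient}
For all $u\in\uad$ we have, pointwise in $\bar\Omega$,
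\[
|y_u\varphi_u-y_h(u)\varphi_h(u)|\preceq h\big(h+|\bar\psi|+\|u-\bar u\|_1^{1/2}\big).
\]
\end{lemma}

\begin{proof}
We drop $u$ from the notation for the states and set
\[
e_1=y-y_h,\qquad e_2=\varphi-\varphi_h,\qquad m=\|u-\bar u\|_1,\qquad\lambda=h(h+m^{1/2}).
\]

\emph{Step 1: uniform bounds.} Let $z=y_h-R_hy$. The two state equations, the monotonicity of $b$ and $u\ge0$ give
\[
a(z,z)\le\int_\Omega\big(b(\cdot,y)-b(\cdot,R_hy)\big)z\dx+\int_\Gamma u(y-R_hy)z\deta .
\]
Hence $\|z\|_{1,2}\le C\|y-R_hy\|_\infty\preceq h$ by \eqref{eq:ritz}. Since $\|z\|_\infty\le Ch^{-1/2}\|z\|_{1,2}$ by (F1), the function $y_h$ is uniformly bounded. The same argument bounds $\varphi_h$, if we compare it with the solution of \eqref{eq:adjoint} in which $y_u$ is replaced by $y_h$.

In the spirit of the elliptic reconstruction of \cite{MN}, put
\[
\hat y=N\big(f-b(\cdot,y_h),\,g-uy_h\big),\qquad\hat\varphi=N\big(y_h-y_d-b'(\cdot,y_h)\varphi_h,\,-u\varphi_h\big).
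\]
Then $y_h=R_h\hat y$ and $\varphi_h=R_h\hat\varphi$. By \eqref{eq:W1} and (F3), both are bounded in each $W^{1,s}(\Omega)$, $s<\infty$. Morrey's embedding and the inequality $t^{1-\varepsilon}\le h^{-\varepsilon}(t+h)$ give
\begin{equation}\label{eq:holder}
|w(x)-w(\xi)|\preceq|x-\xi|+h\qquad\text{for }w\in\{y_h,\varphi_h,\bar y,\bar\varphi\}.
\end{equation}

\emph{Step 2: the projection errors.} Let $d_1=\hat y-y_h$ and $d_2=\hat\varphi-\varphi_h$. By \eqref{eq:repr},
\begin{align*}
d_1(x)+y_h(x)k_u(x)={}&(I-R_h)N\big(f-b(\cdot,y_h),g\big)(x)\\
&+\int_\Gamma K_h(x,\xi)u(\xi)\big(y_h(x)-y_h(\xi)\big)\deta(\xi),
\end{align*}
and there is an analogous identity for $d_2$. From \eqref{eq:smooth}, \eqref{eq:holder} and \eqref{eq:moments} we infer
\begin{equation}\label{eq:d}
|d_1+y_hk_u|+|d_2+\varphi_hk_u|\preceq h^2 .
\end{equation}

\emph{Step 3: the full errors.} Write $b(\cdot,y)-b(\cdot,y_h)=ce_1$ with $0\le c\le C$. The function $w=y-\hat y=e_1-d_1$ solves
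\[
Aw+cw=-cd_1,\qquad\partial_Aw+uw=-ud_1 .
\]
With $\tilde c=b'(\cdot,y_h)$, the function $\tilde w=\varphi-\hat\varphi=e_2-d_2$ solves
\[
A\tilde w+\tilde c\tilde w=-\tilde cd_2+e_1-\big(b'(\cdot,y)-\tilde c\big)\varphi,\qquad\partial_A\tilde w+u\tilde w=-ud_2 .
\]
Thus \eqref{eq:max} gives
\begin{equation}\label{eq:e}
|e_1|\le|d_1|+CN|d_1|,\qquad|e_2|\le|d_2|+CN|d_2|+CN(|e_1|,0).
\end{equation}
By \eqref{eq:d} and \eqref{eq:ku}, it follows that $|e_1|+|e_2|\preceq h$. With \eqref{eq:stab} we get $|y_h-\bar y|+|\varphi_h-\bar\varphi|\preceq h+m^{1/2}$. Inserting this into \eqref{eq:d} yields
\[
|d_1|\preceq|\bar yk_u|+\lambda,\qquad|d_2|\preceq|\bar\varphi k_u|+\lambda .
\]
Next, \eqref{eq:N} and Lemma~\ref{lem:k} give $N|k_u-k_{\bar u}|\preceq hm^{1/2}\le\lambda$ and
\[
N(|e_1|,0)\le N(|d_1|,0)+C\|d_1\|_{L^1(\mu)}\preceq h^2+hm+\lambda\preceq\lambda .
\]
Therefore \eqref{eq:e} becomes
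\begin{equation}\label{eq:e2}
|e_1|\preceq h|\bar y|+N|\bar yk_{\bar u}|+\lambda,\qquad|e_2|\preceq h|\bar\varphi|+N|\bar\varphi k_{\bar u}|+\lambda .
\end{equation}

\emph{Step 4: the product.} We multiply the first inequality in \eqref{eq:e2} by $|\bar\varphi|$ and move this factor under the integral defining $N$. By \eqref{eq:holder},
\begin{align*}
|\bar\varphi(x)|\,N|\bar yk_{\bar u}|(x)&\preceq N|\bar\psi k_{\bar u}|(x)+\int G(x,\xi)(|x-\xi|+h)|k_{\bar u}(\xi)|\dmu(\xi)\\
&\preceq\|\bar\psi k_{\bar u}\|_\infty+\|k_{\bar u}\|_{L^1(\mu)}+h\|k_{\bar u}\|_\infty\preceq h^2 .
\end{align*}
Here we used that $G(x,\xi)|x-\xi|$ is bounded for $n\le3$, and then Lemma~\ref{lem:k}. The same estimate holds with $\bar y$ and $\bar\varphi$ interchanged. Hence
\[
|\bar\varphi e_1|+|\bar ye_2|\preceq h|\bar\psi|+\lambda .
\]
Finally,
\[
y\varphi-y_h\varphi_h=\bar\varphi e_1+\bar ye_2+(\varphi-\bar\varphi)e_1+(y_h-\bar y)e_2,
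\]
and the last two terms are $\preceq\lambda$ in modulus by \eqref{eq:stab} and Step~3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We check the hypotheses of Theorem~\ref{thm:abstract}. Assumption (H) is part of Lemma~\ref{lem:reg}, and (D1) was noted at the start of this section. Lemma~\ref{lem:gradient} gives
\[
|\psi_{h,u}-\psi_u|\le\beta\alpha_h+C_\varepsilon h^{1-\varepsilon/2}\big(h+|\bar\psi|+\|u-\bar u\|_1^{1/2}\big).
\]
So (D2) holds with $\sigma_h^2=h^{2-\varepsilon}+\alpha_h$. If $H>0$, we apply Lemma~\ref{lem:average} with $t=H$ and
\[
q(x,\xi)=\sum_E\eta(E)^{-1}\chi_E(x)\chi_E(\xi),
\]
where $E$ runs through the cells. Then $\tilde v=\tilde u_h-\bar u$, and \eqref{eq:average} gives (D3). Now \eqref{eq:main} is the estimate \eqref{eq:abstract}.
\end{proof}

\begin{remark}
The exponent of $H$ in \eqref{eq:main} cannot be raised. Take the boundary case of Example~\ref{ex} with $n=2$, and let one cell be an arc of length $H$ centered at a switching point. Then every control in $\uadh$ has an error of at least $(\beta-\alpha)H/2$. We do not know whether $\varepsilon=0$ is admissible.
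\end{remark}

\end{document}
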